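# GEOMETRIC DATA FITTING ON A MESH: RECONSTRUCTION AND COLLAPSE

Claude

*Autonomous unpublished manuscript*

Suppose that data lie near a closed oriented surface $M_0\subset\mathbb R^n$, and that a uniformly refined mesh with $N$ vertices is fitted to them by minimizing the mean squared distance plus $k$ times the harmonic energy. It is shown that the global minimizers change character when $\log N$ is of order $\log^2(1/k)$. Assume that the parameter surface is conformally equivalent to $M_0$, as is automatic for spheres. Assume also that the data are within Wasserstein distance $\sqrt k$ of a density on $M_0$ that is bounded below, and that the mean squared noise and $N^{-2}$ are $o(k)$ as $k\to0$. If $\log N\le c\log^2(1/k)$ for a small constant $c$, every global minimizer converges to $M_0$ as a varifold of multiplicity one, so that area and tangent planes are recovered. If $\log N/\log^2(1/k)\to\infty$, its area tends to zero. The same holds in dimension $m\ge2$ for the conformal energy, with exponent $m/(m-1)$ in place of $2$. The proof rests on a version of Lusin's condition (N) at finite resolution.

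## 1. Introduction

Let $M$ be a closed, connected, oriented manifold of dimension $m\ge2$, and let $M_0$ be its image under a smooth embedding $F_0:M\to\mathbb R^n$. A probability measure $\mu$ with finite second moment, for instance the empirical measure of a scan, is concentrated near $M_0$. We ask whether penalized least squares recovers $M_0$ from $\mu$.

Given a metric $g$ on $M$ and a spring constant $k>0$, set
$$E[F]=E_d[F]+kE_h[F],\qquad E_d[F]=\frac12\int d(z,F(M))^2\,d\mu(z),\tag{1.1}$$
$$E_h[F]=\int_M e(F)\,d\mathrm{vol}_g,\qquad e(F)=m^{-m/2}|dF|_g^m.\tag{1.2}$$
For surfaces, $E_h$ is the harmonic energy and $E$ is the functional of Martínez-Morales [16]. Its discrete forms appear in mesh optimization [8] and in elastic nets [5]. For $m\ge3$ we use the conformally invariant energy (1.2), whereas [16] keeps the exponent $2$.

Duchamp and Stuetzle [4] found that critical plane curves of $E_d$ are saddle points. This is extended to manifolds in [16], where the term $kE_h$ is added and the first two variations of $E$ are computed. For curves, length provides a well-posed regularization [11, 12], and a recovery theorem under small noise is known [2]. In higher dimensions the variational theory uses penalties strong enough to force continuity. Kobayashi, Hayase and Kim [13] use supercritical Sobolev norms, and Meng and Perez [17] use a Hessian penalty in dimension at most three. They prove existence, and convergence of empirical minimizers to population minimizers. To our knowledge, no earlier result says whether minimizing (1.1) reconstructs a surface.

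The difficulty is that (1.2) is critical. Thin tentacles can reach any finite set at arbitrarily small cost, so the infimum of $E$ over smooth maps is zero (Remark 4.9). In practice, however, one minimizes over the space $\mathcal V_N$ of piecewise linear maps on a mesh with $N$ vertices. We determine, up to a constant factor in $\log N$, how fine the mesh may be.

Hausdorff distance cannot distinguish a surface from a dense tree inside it, so we measure the error differently. For a Lipschitz map $F$ and a positive $g$-orthonormal frame, write $\partial_1F\wedge\dots\wedge\partial_mF=J_F\mathbf T_F$, with $J_F\ge0$ and $|\mathbf T_F|=1$. Put $\mathrm{Vol}(F)=\int_MJ_F\,d\mathrm{vol}_g$, and let $\mathbf T_0$ be the unit tangent $m$-vector of $M_0$.

**Definition 1.1.** The *fitting error* of $F$ is
$$\mathbf d(F)=\min_{\pm}\ \sup_\varphi\left|\int_M\varphi(F,\pm\mathbf T_F)J_F\,d\mathrm{vol}_g-\int_{M_0}\varphi(y,\mathbf T_0(y))\,dy\right|,\tag{1.3}$$
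where $\varphi:\mathbb R^n\times\bigwedge^m\mathbb R^n\to[-1,1]$ ranges over the 1-Lipschitz functions.

This is the bounded Lipschitz distance between oriented varifolds, and it does not depend on $g$. It is small when $F$ covers $M_0$ essentially once, with nearly correct tangent planes.

Fix a probability measure $\mu_0$ on $M_0$ whose density is bounded below by a positive constant. With $W_2$ the quadratic Wasserstein distance, the data enter through
$$\sigma^2=\int d(z,M_0)^2\,d\mu(z),\qquad \varepsilon=k+W_2(\mu,\mu_0)^2.\tag{1.4}$$
Our main results are the following, where $m'=m/(m-1)$.

- Suppose that $F_0$ is conformal, $\sigma^2+N^{-4/m}\le k$ and $\varepsilon<1$. If $\log N\le\gamma_1|\log\varepsilon|^{m'}$, every minimizer in $\mathcal V_N$ satisfies $\mathbf d(F)^2\le C\big((\sigma^2+N^{-4/m})/k+\varepsilon^{1/(27m)}\big)$ (Corollary 4.2).
- Suppose that $k\to0$ and $\sigma^2=o(k)$. If $\log N\ge\gamma|\log k|^{m'}$ with $\gamma>\gamma_2$, every minimizer has at most the fraction $(\gamma_2/\gamma)^{m-1}+o(1)$ of the volume of $M_0$ (Theorem 4.6).

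The positive constants $\gamma_1,\gamma_2$ do not depend on $M_0$, $n$ or the data. The two thresholds have the same order whenever $W_2(\mu,\mu_0)$ is at most a positive power of $k$. On the two-sphere, conformality can be arranged for every smooth $g$, and equal springs on all edges are also covered. For other manifolds, the hypothesis can be met by minimizing over $g$ as well. Estimators designed for statistical accuracy have better rates [6]; our subject is the minimizer of $E$ itself.

The exponent $m'$ is known from the theory of Sobolev maps. Cesari [1] found space-filling maps of finite Dirichlet energy; see also [7]. Malý and Martio [15] showed that Hölder continuous maps in $W^{1,m}$ send null sets to null sets, which is Lusin's condition (N). Moduli of continuity of the form $\exp(-c|\log t|^{1/m'})$ appear at the borderline in the work of Jones and Makarov on conformal maps [9], and in [10, 14] for Sobolev maps. Our collapsing maps adapt Cesari's construction. The idea of following a map through the scales, and charging its large steps to balls in the target, also comes from this literature. What the fitting problem requires in addition is an estimate at finite resolution that loses no constant factor in the volume. Theorem 3.1 supplies it.

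Section 2 collects facts about meshes and degrees. Section 3 proves the covering estimate. Section 4 contains the reconstruction and collapse theorems, and Section 5 lists what remains open.

**Notation 1.2.** Fix a smooth metric $g_*$ on $M$ and a number $\kappa\ge1$. The metric $g$ may be any measurable metric with
$$\kappa^{-1}g_*\le g\le\kappa g_*.\tag{1.5}$$
Balls and Lipschitz constants on $M$ refer to $g_*$. Linear maps carry the Hilbert–Schmidt norm. The $m$-dimensional measure of a set $A$ is $|A|$, and $\operatorname{avg}_A$ denotes the mean over $A$. Constants $C,c>0$ may depend on the fixed geometric data, on $\mu_0$, and on the bound $\Lambda$ below. They never depend on $k$, $N$, $\mu$, $F$, or the choice of $g$ in (1.5). A constant written $C(m,\kappa)$ depends on $m$ and $\kappa$ alone.

## 2. The geometry of mesh maps

### 2.1. Meshes

Fix a smooth triangulation of $M$, called the base triangulation. Our meshes are its edgewise subdivisions. For surfaces, these cut each triangle into congruent triangles by lines parallel to its sides. A mesh with $N$ vertices has uniformly nondegenerate simplices of diameter comparable to $N^{-1/m}$.

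Let $\mathcal V_N$ consist of the continuous maps $M\to\mathbb R^n$ that are affine on each simplex. On this finite-dimensional space $E$ is continuous and coercive, so it has a minimizer. Let $I_N$ denote interpolation at the vertices. We use two standard finite element estimates:
$$\operatorname{Lip}F\le C\,(N E_h[F])^{1/m},\qquad F\in\mathcal V_N,\tag{2.1}$$
$$\|I_NG-G\|_\infty+N^{-1/m}\|dI_NG-dG\|_\infty\le CN^{-2/m}\|G\|_{C^2}.\tag{2.2}$$
Here $G$ is continuous, and is $C^2$ on each closed base simplex. If such a $G$ maps $M$ onto $M_0$, then (2.2) and the triangle inequality give
$$E[I_NG]\le kE_h[G]+\sigma^2+C_G\big(N^{-4/m}+kN^{-1/m}\big).\tag{2.3}$$

### 2.2. The energy measure and the transverse degree

Let $F:M\to\mathbb R^n$ be Lipschitz. By the inequality of arithmetic and geometric means, $J_F\le e(F)$, with equality where $F$ is conformal. The *energy measure* $\nu$ is the image of $e(F)\,d\mathrm{vol}_g$ under $F$. Its total mass is $E_h[F]$.

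Write $d_0=d(\cdot,M_0)$ and $\Omega_t=\{d_0<t\}$. Fix $t_0>0$ such that the nearest point projection $\pi$ onto $M_0$ is smooth on $\overline{\Omega}_{t_0}$. For $0<t<t_0$, put $M_t=F^{-1}(\Omega_t)$, and let $j_F$ be the Jacobian determinant of $\pi\circ F:M_t\to M_0$. On $\Omega_t$ the differential of $\pi$ differs from the tangential projection by $O(t)$. Hence
$$\big|j_F-\langle\mathbf T_F,\mathbf T_0(\pi F)\rangle J_F\big|\le Ct\,J_F\quad\text{on }M_t.\tag{2.4}$$

Almost every $y\in M_0$ has finitely many preimages in $M_t$, and $j_F$ exists and is nonzero at each of them. Let $\#_t(y)$ be their number, and let the *transverse degree* $\deg_t(y)$ be the sum of the signs of $j_F$ at these points. For bounded Borel functions $w$, the area formula gives
$$\int_{M_0}w\deg_t\,dy=\int_{M_t}w(\pi F)\,j_F\,d\mathrm{vol}_g,\tag{2.5}$$
$$\int_{M_0}w\,\#_t\,dy\le(1+Ct)\int_{\Omega_t}w\circ\pi\,d\nu\qquad(w\ge0).\tag{2.6}$$
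We write $\operatorname{Var}$ for the total variation of a function on $M_0$.

**Lemma 2.1.** *Every interval $(a,2a)\subset(0,t_0)$ contains a number $t$ with*
$$\operatorname{Var}(\deg_t)\le Ca^{-1}\,\nu(\mathbb R^n\setminus\Omega_a).$$

*Proof.* The function $v(t)=\nu(\Omega_t)$ is nondecreasing. So there is $t\in(a,2a)$ at which $v'(t)$ exists and is at most $a^{-1}\nu(\mathbb R^n\setminus\Omega_a)$.

Let $\omega$ be a smooth $(m-1)$-form on $M_0$. Let $\chi$ be a smooth cutoff equal to $1$ on $[0,t-s]$ and to $0$ on $[t,\infty)$, with $|\chi'|\le2/s$. Stokes' theorem gives $\int_MF^*d(\chi(d_0)\pi^*\omega)=0$. Therefore
$$\left|\int_M\chi(d_0\circ F)\,(\pi F)^*d\omega\right|\le C\|\omega\|_\infty\frac{v(t)-v(t-s)}s.$$
Letting $s\to0$ and using (2.5), we get $|\int_{M_0}\deg_t\,d\omega|\le C\|\omega\|_\infty v'(t)$. ∎

## 3. Covering properties of maps with bounded energy

A small value of $E_d$ says that $F$ passes close to most points of $M_0$. In this section we show that, unless $\operatorname{Lip}F$ is very large, it is expensive to pass close to many points without covering them.

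### 3.1. Maps of a cube

For a closed cube $Q\subset\mathbb R^m$, let $\ell(Q)$ be its side, and let $3Q$ be the concentric cube of side $3\ell(Q)$.

**Theorem 3.1.** *For every $\eta>0$ there is $C_\eta=C(m,\eta)$ with the following property. Let $f:3Q_0\to\mathbb R^m$ be Lipschitz, let $0<\delta<1$, and let $L\ge1$ be an integer with $2^{-L}\ell(Q_0)\operatorname{Lip}f\le\delta$. Then*
$$\big|\{y:d(y,f(Q_0))\le\delta\}\setminus f(3Q_0)\big|\le\left(\eta+C_\eta\frac{L^{m-1}}{|\log\delta|^m}\right)\int_{3Q_0}|df|^m+C_\eta\delta^{m/2}.\tag{3.1}$$

The proof uses two lemmas, which are proved at the end of this subsection.

*Proof.* Constants here depend only on $m$, and also on $\eta$ when so marked. Let $\mathcal E=\int_{3Q_0}|df|^m$. Apply the Hardy–Littlewood maximal inequality to the image of $|df|^m dx$ under $f$. With $K=C/\eta$, it shows that every $y$ outside a set of measure $\eta\mathcal E$ satisfies
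$$\int_{\{|f-y|<\rho\}}|df|^m\le K\rho^m\quad\text{for all }\rho>0.\tag{3.2}$$

For each dyadic subcube $Q$ of $Q_0$, choose an affine map $A_Q$ that minimizes $\operatorname{avg}_{3Q}|f-A_Q|$. Call the minimum $a_Q$, and let $z_Q$ be the value of $A_Q$ at the center of $Q$.

Fix a point $y\notin f(3Q_0)$ that satisfies (3.2), and suppose that $|f(x)-y|\le\delta$ for some $x\in Q_0$. Take dyadic cubes $Q_0\supset Q_1\supset\dots\supset Q_L$ of successive generations containing $x$, and put
$$r_j=|A_{Q_j}(x)-y|+a_{Q_j}.$$
These numbers are positive, because $r_j=0$ would imply $f(x)=y$. We claim that
$$r_L\le C_1\delta,\qquad r_j\le r_{j+1}+Ca_{Q_j},\qquad |y-z_{Q_j}|\le C_\eta r_j.\tag{3.3}$$

For the first inequality, note that $|f-y|\le C\delta$ on $3Q_L$. Thus $a_{Q_L}\le C\delta$ and $\operatorname{avg}_{3Q_L}|A_{Q_L}-y|\le C\delta$. For affine maps on a cube, the mean and the supremum of the norm are comparable, which gives the bound.

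For the second, we have $a_{Q_{j+1}}\le2^ma_{Q_j}$, and so $\operatorname{avg}_{3Q_{j+1}}|A_{Q_j}-A_{Q_{j+1}}|\le2^{m+1}a_{Q_j}$. The same comparison applies.

For the third, consider the ball $B=B(x,\ell(Q_j))\subset3Q_j$. Then
$$\operatorname{avg}_B|f-y-dA_{Q_j}(\cdot-x)|\le Cr_j.$$
Condition (3.2) is invariant under dilations of the domain. Lemma 3.2, applied to $f-y$ on $B$, therefore gives $\ell(Q_j)|dA_{Q_j}|\le C_\eta r_j$. This proves (3.3).

Now discard the points $y$ in a ball of radius $C_\eta\sqrt\delta$ about $z_{Q_0}$. They account for the last term of (3.1). By (3.3), the constant can be chosen so that every remaining $y$ has $r_0\ge C_1\sqrt\delta$. With $T=\frac14|\log\delta|$, it follows that
$$2T\le\sum_{j=0}^{L-1}\log\frac{r_j}{r_{j+1}}\le\sum_{j=0}^{L-1}\frac{Ca_{Q_j}}{r_{j+1}}\le\sum_{j=1}^{L}w_{Q_j}(y),\qquad w_Q(y)=\frac{C_\eta\,a_{\widehat Q}}{|y-z_Q|},$$
where $\widehat Q$ is the parent of $Q$. The terms smaller than $T/L$ contribute at most $T$. Hence
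$$\sum_{Q\ne Q_0}w_Q(y)\,\mathbf 1\{w_Q(y)\ge T/L\}\ge T,\tag{3.4}$$
where the sum now runs over all proper dyadic subcubes and does not involve $x$.

Since $m\ge2$, polar coordinates about $z_Q$ give
$$\int_{\{w_Q\ge T/L\}}w_Q\,dy\le C_\eta\,a_{\widehat Q}^m\,(L/T)^{m-1}.$$
By Markov's inequality and Lemma 3.3, the set where (3.4) holds has measure at most $C_\eta L^{m-1}T^{-m}\mathcal E$. ∎

**Lemma 3.2.** *Let $B\subset\mathbb R^m$ be the unit ball. Let $f:B\to\mathbb R^m\setminus\{0\}$ be Lipschitz, with $\int_{\{|f|<\rho\}}|df|^m\le K\rho^m$ for all $\rho>0$. Then every linear map $A$ satisfies*
$$|A|\le C(m,K)\operatorname{avg}_B|f-A|.$$

*Proof.* The hypothesis is invariant under multiplication of $f$ by a positive constant. If the lemma fails, there are thus maps $f_i$ satisfying it that converge in $L^1(B)$ to a linear map $A$ with $|A|=1$.

Suppose that $A$ is singular. The functions $\min(|f_i|,\rho)$ converge in $L^1$ to $u=\min(|Ax|,\rho)$. Lower semicontinuity gives $\int_B|du|^m\le K\rho^m$. On the set $\{0<|Ax|<\rho\}$, the gradient of $u$ is at least the smallest nonzero singular value of $A$. For small $\rho$, this set has measure at least $c\rho^{m-1}$ in $B$. Letting $\rho\to0$ gives a contradiction.

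Suppose that $A$ is invertible. Define $\Phi(z)=z$ for $|z|\le1$ and $\Phi(z)=z/|z|^2$ otherwise. This map is 1-Lipschitz, so the maps $v_i=\Phi\circ f_i$ converge to $A$ in $L^1$. They have no zeros, and
$$\int_B|dv_i|^m\le K+\sum_{j\ge0}2^{-2jm}K2^{(j+1)m}\le CK.$$
By Fubini's theorem and Fatou's lemma, there is a sphere centered at the origin on which a subsequence converges to $A$ in $L^1$ and is bounded in $W^{1,m}$. The sphere has dimension $m-1$, so Morrey's embedding makes the convergence uniform. For large $i$ in the subsequence, $v_i$ then has degree $\pm1$ about $0$, and so it has a zero. This is again a contradiction. ∎

**Lemma 3.3.** *In the notation of the proof of Theorem 3.1, $\sum_Qa_Q^m\le C(m)\,\mathcal E$.*

*Proof.* We use Dorronsoro's theorem [3]. For $u\in W^{1,p}(\mathbb R^m)$ with $1<p<\infty$, let $b(x,t)=\inf_A\operatorname{avg}_{B(x,t)}|u-A|$, the infimum being over affine maps. The theorem states that
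$$S(x)=\Big(\int_0^\infty b(x,t)^2\,t^{-3}\,dt\Big)^{1/2}\quad\text{satisfies}\quad\|S\|_p\le C(m,p)\|du\|_p.$$

Extend $f$, minus its mean, to a map $u\in W^{1,m}(\mathbb R^m)$ with $\|du\|_m^m\le C\mathcal E$. If $x\in Q$ and $2\sqrt m\,\ell(Q)\le t\le4\sqrt m\,\ell(Q)$, then $a_Q\le Cb(x,t)$. Hence $\sum_{Q\ni x}(a_Q/\ell(Q))^2\le CS(x)^2$ almost everywhere. Since $m\ge2$,
$$\sum_Qa_Q^m=\int_{Q_0}\sum_{Q\ni x}\Big(\frac{a_Q}{\ell(Q)}\Big)^m dx\le C\int S^m\le C\mathcal E.\qquad∎$$

### 3.2. Maps of a closed manifold

We next localize Theorem 3.1 along $M_0$.

**Proposition 3.4.** *There is $\gamma_0=\gamma_0(m,\kappa)>0$ such that the following holds for every $\Lambda>0$ and all sufficiently small $\delta>0$. Let $F:M\to\mathbb R^n$ satisfy*
$$E_h[F]\le\Lambda,\qquad\operatorname{Lip}F\le\exp\big(\gamma_0|\log\delta|^{m'}\big).$$
*Put $r=\delta^{1/(3m)}$ and*
$$U=\{y\in M_0:d(y,F(M))\le\delta\}\setminus\pi\big(F(M)\cap\Omega_r\big).$$
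*Then every Lipschitz function $\psi:M_0\to[0,1]$ satisfies*
$$\int_U\psi\,dy\le\frac14\int_{\Omega_r}\psi\circ\pi\,d\nu+Cr(1+\operatorname{Lip}\psi).\tag{3.5}$$

*Proof.* We cut $M$ into pieces whose images are small, and apply Theorem 3.1 to each piece.

*Step 1.* Fix $s_0>0$ such that the exponential maps of $g_*$ are 2-bi-Lipschitz on balls of radius $10s_0$. Let $s(x)$ be the largest $s\le s_0$ for which the energy of $F$ in $B(x,s)$ is at most $\sqrt\delta$. The function $s$ is 1-Lipschitz, and
$$s(x)\ge\min\{s_0,\ c\,\delta^{1/(2m)}/\operatorname{Lip}F\}.$$
Since $m'\le2$, its values lie in at most $C|\log\delta|^2$ dyadic intervals.

Put $\theta=1/(6\sqrt m)$. Vitali's lemma gives finitely many points $x_j$, $j\ge1$, with radii $s_j=s(x_j)$, such that the balls $B(x_j,\theta s_j)$ cover $M$ and the balls $B(x_j,\theta s_j/5)$ are disjoint. On $B(x_j,s_j/2)$ we have $s_j/2\le s\le3s_j/2$. Comparing volumes shows that the balls $B(x_j,s_j/2)$ have overlap at most $C(m)$.

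There are at most $C$ indices with $s_j=s_0$. For every other index, $B(x_j,s_j)$ has energy exactly $\sqrt\delta$. Among these balls, those with radii in a given dyadic interval have bounded overlap. So the total number of indices is at most
$$C|\log\delta|^2\delta^{-1/2}.\tag{3.6}$$

In normal coordinates at $x_j$, let $Q_j$ be the cube of side $2\theta s_j$ centered at the origin. These cubes cover $M$, and $3Q_j\subset\overline B(x_j,s_j/2)$.

*Step 2.* Let $L=\lceil2\gamma_0|\log\delta|^{m'}\rceil$. Since $2\log2>1$ and $m'>1$, we have $2^{-L}\operatorname{Lip}F=o(\delta)$ as $\delta\to0$.

By the Poincaré inequality, the means of $F$ over a dyadic subcube of $3Q_j$ and over one of its children differ by at most $C\delta^{1/(2m)}$. On a subcube of generation $L$, the oscillation of $F$ is at most $\delta$. Thus, for small $\delta$,
$$\operatorname{diam}F(3Q_j)\le CL\delta^{1/(2m)}+2\delta\le r/4.$$

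*Step 3.* Let $U_j$ be the set of points of $U$ within $\delta$ of $F(Q_j)$. These sets cover $U$. If $U_j$ is nonempty, choose $y_j\in U_j$. Both $U_j$ and $F(3Q_j)$ then lie in $B(y_j,r/2)$. In particular, $F(3Q_j)\subset\Omega_r$ and $\pi F(3Q_j)\subset B(y_j,r)$.

Let $P_j$ be the orthogonal projection onto $T_{y_j}M_0\cong\mathbb R^m$. For small $r$, it is injective on $M_0\cap B(y_j,r)$ and reduces measure there by a factor of at most $2$. Also, $\pi$ is 2-Lipschitz on $B(y_j,r)$.

Put $f_j=P_j\circ\pi\circ F$ on $3Q_j$. Every point of $P_j(U_j)$ is within $2\delta$ of $f_j(Q_j)$ and lies outside $f_j(3Q_j)$. For small $\delta$ we have $L^{m-1}/|\log2\delta|^m\le(3\gamma_0)^{m-1}$. Theorem 3.1 gives
$$|U_j|\le C(m,\kappa)\big(\eta+C_\eta(3\gamma_0)^{m-1}\big)\int_{3Q_j}e(F)\,d\mathrm{vol}_g+C_\eta\delta^{m/2}.$$

On $3Q_j$ we have $\sup_{U_j}\psi\le\psi(\pi F)+2r\operatorname{Lip}\psi$. Multiply the last display by $\sup_{U_j}\psi$ and sum over $j$, using the bounded overlap. The coefficient of the energy term is $C(m,\kappa)(\eta+C_\eta(3\gamma_0)^{m-1})$. Choosing first $\eta$ and then $\gamma_0$ makes it at most $1/4$. By (3.6), the additive terms total at most $C|\log\delta|^2\delta^{(m-1)/2}\le r$. ∎

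## 4. Extremal properties of the energy functional

### 4.1. Reconstruction

Our main theorem says that, below the threshold, a map that fits the data must spend nearly the volume of $M_0$ in energy. Any excess over that volume controls the fitting error. Put $\beta=1/(27m)$.

**Theorem 4.1.** *There is $\gamma_1=\gamma_1(m,\kappa)>0$ such that the following holds for every $\Lambda>0$. Suppose that*
$$\varepsilon<1,\qquad\log N\le\gamma_1|\log\varepsilon|^{m'}.\tag{4.1}$$
*Then every $F\in\mathcal V_N$ with $E[F]\le\Lambda k$ satisfies*
$$|M_0|+c\,\mathbf d(F)^2\le E_h[F]+C\varepsilon^\beta.\tag{4.2}$$

**Corollary 4.2.** *Suppose that $F_0:(M,g)\to M_0$ is conformal, that (4.1) holds, and that $\sigma^2+N^{-4/m}\le k$. Then every global minimizer $F$ of $E$ on $\mathcal V_N$ satisfies*
$$\mathbf d(F)^2\le C\left(\frac{\sigma^2+N^{-4/m}}k+\varepsilon^\beta\right).\tag{4.3}$$
*The same bound holds when $E$ is minimized jointly over $F$ and over a family of metrics satisfying (1.5), provided that $F_0$ is conformal for one member of the family.*

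*Proof.* For the conformal metric, $E_h[F_0]=|M_0|$. Compare the minimizer with $I_NF_0$. By (2.3) and the inequality $N^{-1/m}\le N^{-4/m}/k+k^{1/3}$,
$$E_h[F]\le\frac{E[F]}k\le|M_0|+C\left(\frac{\sigma^2+N^{-4/m}}k+k^{1/3}\right).$$
Now apply Theorem 4.1, whose constants are uniform in $g$. ∎

Three examples show the scope of the hypotheses. The proof of the theorem follows them.

**Example 4.3 (choice of metric).** Let $M=S^2$ and let $g$ be any smooth metric. By uniformization, $F_0$ can be chosen conformal. Taking $g_*=g$ and $\kappa=1$, we see that Corollary 4.2 applies to every smoothly embedded two-sphere, with an absolute constant $\gamma_1$.

For general $M$, minimize also over metrics satisfying (1.5). This class contains the metric induced by $F_0$ once $\kappa$ is large enough. Only a bound on the distortion has to be known in advance.

**Example 4.4 (equal springs).** Let $M=S^2$, and let $g$ make every base triangle equilateral with unit sides. Then (1.5) holds with $\kappa$ depending on the base triangulation, and
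$$E_h[F]=\frac1{2\sqrt3}\sum_{\text{edges }vw}|F(v)-F(w)|^2,\qquad F\in\mathcal V_N.$$
This is the spring energy of [8], with fixed connectivity.

The metric $g$ defines a complex structure on $M$. So there is a conformal homeomorphism $H:M\to M_0$, smooth in the flat coordinates away from the base vertices. Let $\Psi_s:M_0\to M_0$ be a smooth surjection with $|d\Psi_s|\le C$ that is constant on the disk of radius $s$ about the image of each base vertex, and is the identity outside the disks of radius $2s$. Then $G=\Psi_s\circ H$ is smooth on each closed base triangle. By conformal invariance, $E_h[G]\le|M_0|+Cs^2$.

Let $\varepsilon\to0$ and $(\sigma^2+N^{-2})/k\to0$, subject to (4.1). By (2.3) and (4.2), minimizers satisfy $\limsup\mathbf d(F)^2\le Cs^2$. Since $s$ is arbitrary, $\mathbf d(F)\to0$.

**Example 4.5 (noisy samples).** Let $\mu$ be the empirical measure of $Y_1+\xi_1,\dots,Y_q+\xi_q$. Here the $Y_i$ are independent with law $\mu_0$, and the errors are arbitrary subject to $\mathbb E|\xi_i|^2\le\sigma_0^2$. Then $\mathbb E\sigma^2\le\sigma_0^2$. Dividing $M_0$ into $O(s^{-m})$ cells of diameter $s$ and comparing cell frequencies gives
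$$\mathbb E\,W_2(\mu,\mu_0)^2\le2\sigma_0^2+C\big(s^2+(qs^m)^{-1/2}\big).$$
Take $s=q^{-1/(m+4)}$ and $k=\max\{\sigma_0,s^2\}$. Let $N$ lie between $k^{-m/2}$ and any fixed power of $1/k$. If $F_0$ is conformal, Corollary 4.2 shows that $\mathbf d(F)=O(k^{\beta/2})$ in probability as $q\to\infty$ and $\sigma_0\to0$.

*Proof of Theorem 4.1.* We have $E_h[F]\le\Lambda$ and $\mathbf d(F)\le\Lambda+|M_0|$, so we may assume that $\varepsilon$ is small. Put
$$\gamma_1=\gamma_0/9,\qquad\delta=\varepsilon^{1/3},\qquad a=\varepsilon^\beta.$$
By (2.1) and (4.1), Proposition 3.4 applies, with $r=a^3$.

*Step 1: most points are approached.* Let $X$ be the set of points of $M_0$ farther than $\delta$ from $F(M)$. An optimal coupling of $\mu$ and $\mu_0$ gives
$$\int d(y,F(M))^2\,d\mu_0\le4E_d[F]+2W_2(\mu,\mu_0)^2\le C\varepsilon.$$
The density of $\mu_0$ is bounded below, so $|X|\le C\varepsilon/\delta^2\le Ca$.

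*Step 2: points of degree zero cost extra energy.* By Lemma 2.1, choose $t\in(a,2a)$ with $\operatorname{Var}(\deg_t)\le C/a$. Let $Z=\{\deg_t=0\}$. Since $\mathbf 1_Z=(1-|\deg_t|)_+$, its variation is also at most $C/a$. Mollifying at scale $a^2$ gives a function $\psi:M_0\to[0,1]$ with
$$\operatorname{Lip}\psi\le Ca^{-2},\qquad\|\psi-\mathbf 1_Z\|_{L^1}\le Ca.$$

Let $\bar\nu$ be the image under $\pi$ of the restriction of $\nu$ to $\Omega_t$. Outside $Z$ we have $\#_t\ge1$. Hence (2.6) gives
$$\int_{M_0}(1-\psi)\,dy\le\int_{M_0}(1-\psi)\,\#_t\,dy+Ca\le\int(1-\psi)\,d\bar\nu+Ca.\tag{4.4}$$

Let $U$ be the set in Proposition 3.4. A point of $Z\setminus(X\cup U)$ has a preimage in $M_r\subset M_t$, and its degree is zero. So $\#_t\ge2$ almost everywhere on this set. By (2.6) and (3.5),
$$\int_{M_0}\psi\,dy\le\frac12\int_{M_0}\psi\,\#_t\,dy+\int_U\psi\,dy+Ca\le\frac34\int\psi\,d\bar\nu+Ca.\tag{4.5}$$

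Adding (4.4) to $4/3$ times (4.5), we obtain
$$|M_0|+\tfrac13|Z|\le\nu(\Omega_t)+C_2a.$$
Define $\Delta=E_h[F]-|M_0|+(C_2+1)a$. The last inequality becomes
$$a+\tfrac13|Z|+\nu(\mathbb R^n\setminus\Omega_t)\le\Delta.\tag{4.6}$$
It remains to show that $\mathbf d(F)^2\le C\Delta$. For this we may assume that $\Delta$ is small.

*Step 3: the degree is close to $\pm1$.* By Lemma 2.1 and (4.6), there is $t'\in(t_0/2,t_0)$ with $\operatorname{Var}(\deg_{t'})\le C\Delta$. The area formula on $M_{t'}\setminus M_t$ gives $\|\deg_{t'}-\deg_t\|_{L^1}\le C\Delta$.

Let $u$ be an integer median of $\deg_{t'}$. The Poincaré inequality on the connected manifold $M_0$ yields
$$\|\deg_t-u\|_{L^1}\le C\Delta.\tag{4.7}$$
Since $|Z|\le3\Delta$, we have $u\ne0$. By (2.6), $\|\deg_t\|_{L^1}\le|M_0|+C\Delta$, so $|u|=1$. Reversing the orientation of $M$ if necessary, we take $u=1$.

*Step 4: the tangent planes.* We omit $d\mathrm{vol}_g$ from the integrals. By (2.5) and (4.7),
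$$\int_{M_t}j_F\ge|M_0|-C\Delta,\qquad\text{while}\qquad\int_MJ_F\le E_h[F]\le|M_0|+\Delta.$$
Combining these bounds with (2.4) gives
$$\int_{M_t}|\mathbf T_F-\mathbf T_0(\pi F)|^2J_F+\int_{M_t}|J_F-j_F|\le C\Delta.$$
Moreover, $|F-\pi F|\le2\Delta$ on $M_t$, and $\int_{M\setminus M_t}J_F\le\Delta$ by (4.6). For $\varphi$ as in Definition 1.1, the Cauchy–Schwarz inequality now gives
$$\int_M\varphi(F,\mathbf T_F)J_F=\int_{M_t}\varphi\big(\pi F,\mathbf T_0(\pi F)\big)\,j_F+O(\sqrt\Delta).$$
By (2.5) and (4.7), the integral on the right equals $\int_{M_0}\varphi(y,\mathbf T_0(y))\,dy+O(\Delta)$. Thus $\mathbf d(F)\le C\sqrt\Delta$. ∎

### 4.2. Collapse

We now show that the exponent in (4.1) cannot be increased. No conformality is assumed in this subsection.

**Theorem 4.6.** *There is $\gamma_2=\gamma_2(m,\kappa)>0$ such that the following holds for all sufficiently small $k$. If $\gamma\ge\gamma_2$ and $\log N\ge\gamma|\log k|^{m'}$, then every global minimizer $F$ of $E$ on $\mathcal V_N$ satisfies*
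$$\mathrm{Vol}(F)\le E_h[F]\le\Big(\frac{\gamma_2}\gamma\Big)^{m-1}|M_0|+\frac{\sigma^2}k+4k.\tag{4.8}$$

Taking $\varphi=1$ in (1.3) gives $\mathbf d(F)\ge|M_0|-\mathrm{Vol}(F)$. For $\gamma>\gamma_2$, reconstruction therefore fails as $k\to0$, even with noiseless data. For such data we can also determine the order of the minimum on both sides of the threshold.

**Theorem 4.7.** *Let $\mu=\mu_0$. For all sufficiently large $N$, and all $k$ with $N^{-4/m}\le k\le1$,*
$$c\,k\,\Theta\le\min_{\mathcal V_N}E\le C\,k\,\Theta,\qquad\Theta=\min\left\{1,\ \frac{\log^m(k^{-1}\log N)}{(\log N)^{m-1}}\right\}.\tag{4.9}$$

For a surface and a fixed spring constant $k\le1$, the minimum thus decays like $(\log\log N)^2/\log N$. Both theorems use the tree constructed in Lemma 4.8 below.

*Proof of Theorem 4.6.* Let $J=\lceil\log_2(1/k)\rceil$. For small $k$, we have $J\le2|\log k|$, and the hypotheses of Lemma 4.8 hold because $m'>1$. The map given by that lemma satisfies
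$$E_d\le\sigma^2+4k^2,\qquad E_h\le2^mC_0\,\gamma^{1-m}|M_0|.$$
Compare a minimizer with this map, and take $\gamma_2^{m-1}=2^mC_0$. ∎

*Proof of Theorem 4.7.* Put $S=\log(k^{-1}\log N)$, which is large when $N$ is large.

By (2.3), $\min E\le Ck$. This is the upper bound when $\Theta=1$. If $\Theta<1$, then $\log N\ge S^{m'}$, so Lemma 4.8 applies with $J=\lceil mS\rceil$. It gives a map with $E_h\le C\Theta$ and $E_d\le4^{1-J}\le4e^{-mS}\le4k\Theta$.

For the lower bound, it suffices to consider $F\in\mathcal V_N$ with $E[F]\le k\Theta$. Then $E_h[F]\le1$ and $E_d[F]\le S^me^{-S}$. Put $\delta=e^{-S/4}$. The points of $M_0$ farther than $\delta$ from $F(M)$ form a set of measure at most $CS^me^{-S/2}$. If $P$ is the orthogonal projection onto a fixed tangent space of $M_0$, it follows that the $\delta$-neighborhood of $PF(M)$ has measure at least $c$.

Cover $M$ by a fixed finite family of coordinate cubes whose triples lie in charts. By (2.1), Theorem 3.1 applies to $P\circ F$ on each cube, with $\eta=1$ and $L=\lceil C(\log N+S)\rceil$. Since also $|PF(M)|\le E_h[F]$, we get
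$$c\le C\left(1+\frac{(\log N)^{m-1}}{S^m}\right)E_h[F]+C\delta^{m/2}.$$
For large $N$ this gives $E_h[F]\ge c\,\Theta$. ∎

**Lemma 4.8.** *There are $C_0=C(m,\kappa)$ and constants $J_0,\lambda_0$ such that, whenever $J\ge J_0$ is an integer and $\log N\ge\lambda_0J$, some $F\in\mathcal V_N$ satisfies*
$$\sup_{y\in M_0}d(y,F(M))\le2^{1-J},\qquad E_h[F]\le C_0|M_0|\frac{J^m}{(\log N)^{m-1}}.$$

*Proof.* Let $Y_0=\{y_*\}$ consist of one point of $M_0$. For $1\le j\le J$, let $Y_j$ be a maximal $2^{-j}$-separated subset of $M_0$. Form a tree on the disjoint union of these sets by joining each $y\in Y_j$ to a nearest point $\hat y\in Y_{j-1}$. Each node has at most $B$ children, where $B$ does not depend on $J$.

For $j\ge2$ we have $|y-\hat y|\le2^{1-j}$. For large $j$, the set $Y_j$ has at most $C(m)|M_0|2^{jm}$ points. Thus, if $J_0$ is large,
$$\sum_{y}|y-\hat y|^m\le C(m)|M_0|\,J,\tag{4.10}$$
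where the sum is over the nodes other than the root.

Put $\lambda=\log N/(12mJ)$, and choose $\lambda_0$ so that $\lambda\ge\max\{1,\log B\}$. Work in a normal coordinate ball of a fixed small radius $s_0$, and assign this ball to the root. To each node $y$ of level $j$ we assign an open ball $D_y$ of radius $s_j=s_0e^{-2\lambda j}$, with center $x_y$. Its *core* is the concentric ball of radius $e^{-\lambda}s_j$. Since $e^\lambda\ge B$, the balls of the children of $y$ can be placed disjointly inside the core of $D_y$.

Fix a smooth function $\zeta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$\phi_y(x)=\zeta\Big(\frac1\lambda\log\frac{s_j}{|x-x_y|}\Big),\qquad G=y_*+\sum_y(y-\hat y)\,\phi_y.$$
The function $\phi_y$ equals $1$ on the core of $D_y$ and vanishes outside $D_y$. On the core of a leaf $y\in Y_J$, the sum telescopes to $G=y$. Hence $G(M)\supset Y_J$.

The gradients of the $\phi_y$ are carried by disjoint annuli, and $\int|d\phi_y|^m\le C(m)\lambda^{1-m}$. By (4.10),
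$$E_h[G]\le C(m,\kappa)\,|M_0|\,J\lambda^{1-m}.$$

Every core has radius at least $s_0e^{-3\lambda J}=s_0N^{-1/(4m)}$, so $\|G\|_{C^2}\le CN^{1/(2m)}$. Let $F=I_NG$. By (2.2),
$$\|F-G\|_\infty\le CN^{-1/m},\qquad E_h[F]\le2^mE_h[G]+CN^{-1/2}.$$
Since $N=e^{12m\lambda J}$ and $\lambda\ge1$, a large $J_0$ makes the two error terms at most $2^{-J}$ and $|M_0|J\lambda^{1-m}$, respectively. ∎

**Remark 4.9.** Without a mesh, $\lambda$ can be taken arbitrarily large. A tree with one level then passes through any prescribed finite set with arbitrarily small energy. So the infimum of $E$ over smooth maps is zero for every $k$ and $\mu$. The mesh is therefore an essential part of the regularization.

## 5. Conclusions

Least squares with a harmonic energy penalty does solve the surface fitting problem, in the sense of Definition 1.1, although its continuum infimum is zero. Under the assumptions on noise, sampling and conformal type stated above, the global minimizers reconstruct the surface on meshes with up to $\exp(c\log^2(1/k))$ vertices. Beyond $\exp(C\log^2(1/k))$ vertices they lose area. The lower bound (4.2) uses the mesh only through (2.1), so it also holds for any other space of maps with a polynomial inverse inequality, after adjusting $\gamma_1$.

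Several questions are left open. We have located the threshold only up to a constant factor in $\log N$, and we do not know whether there is a single critical constant. The exponent $\beta$ has not been optimized. We have not shown that minimizers are embeddings or that they converge in Hausdorff distance, since (4.3) allows thin tentacles of small volume. Finally, our estimates do not give convergence when $k$ is comparable to $\sigma^2$, or for a surface of positive genus with a fixed metric in the wrong conformal class.
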